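# How many prototypes can a Nearest Neighbor rule afford when values are missing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Nearest Neighbor rule with $p$ prototypes can classify an incomplete entry by comparing it with the prototypes on the variables which are available. We ask how the probability that the blanks change the decision depends on $p$.

For independent qualitative variables with equal weights and level probabilities bounded away from zero, and a fraction $\vartheta$ of blanks, this probability is $O(\sqrt{\vartheta}\log p)$, whatever the prototypes and the number of variables. The order is best possible. The known bound for intersections of halfspaces gives only $O(p\sqrt{\vartheta\log p})$, and growth linear in $p$ does occur if prototypes may have fractional coordinates.

The proof extends Peres's theorem on weighted majority from two alternatives to any number. In particular, if each of the independent costs of a 0–1 program is redrawn with probability $\varepsilon$, the optimal solution changes with probability at most a universal constant times $\sqrt\varepsilon$ times its entropy.

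**Keywords:** Classification, Prototypes, Missing Values, Noise Sensitivity, Entropy, 0–1 Programming.

## 1 Introduction

A prototype classifier stores a few labelled objects and gives each new entry the label of the least dissimilar one. The prototypes may be *selected* among actual objects or *constructed*, for instance as centroids, see [3]. In the $p$-Prototypes Nearest Neighbor ($p$-PNN) model of Carrizosa, Martín-Barragán, Plastria and Romero Morales [5], $p$ prototypes are selected so as to minimize the empirical misclassification cost.

One attraction of the model is that blanks need no imputation, since the dissimilarity is computed on the available variables. In Section 4.5 of [5], a fraction $\vartheta$ of the data is erased at random. Accuracy is found to decrease slowly with $\vartheta$, and no dependence of this decrease on $p$ can be detected. This suggests a question: *how large can the effect of the blanks be, as a function of $p$ and $\vartheta$ alone?*

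The statistical theory of prediction with missing values, e.g. [13, 16], deals with consistency and with rates in the sample size. Our question is closer to the theory of noise sensitivity, [2]. A rule with two prototypes is a weighted majority vote. Peres [15] showed that flipping each of its uniformly random input bits with probability $\vartheta$ changes the outcome with probability $O(\sqrt\vartheta)$, and this was extended to product distributions in [4]. Kane [12] obtained the bound $O(\sqrt{\vartheta\log k})$ for an intersection of $k$ halfspaces, and thus for the cell of one prototype. Summing over the cells gives $O(p\sqrt{\vartheta\log p})$. We know of no earlier bound for the whole rule which is independent of the dimension and sublinear in $p$.

We show that, for qualitative variables, the right order is $\sqrt\vartheta\log p$. Thus exponentially many selected prototypes, in terms of $1/\sqrt\vartheta$, are needed before the blanks can alter a fixed proportion of the decisions. With constructed prototypes, about $1/\sqrt\vartheta$ are enough. A gap between binary and real prototypes was known for the exact representation of Boolean functions: parity needs $2^n$ of the former and only $n+1$ of the latter, [9].

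The underlying inequality also applies to 0–1 programs with random costs. Earlier stability results for such programs, e.g. [1, 7], assume smoothed costs and bound the gap to the second best solution or the radius of stability. Ours concerns the redrawing of some of the costs, holds for all distributions, and does not involve the dimension.

Section 2 describes the model and states the upper bounds. Section 3 derives them from a general stability inequality, whose proof is in the Appendix. Section 4 gives the lower bounds and discusses the hypotheses, and Section 5 lists what remains open.

## 2 The model

### 2.1 Classification rules

Objects are described by $n$ qualitative variables. Variable $j$ takes values in a finite set $A_j$, with $|A_j|\ge2$, and has a weight $\omega_j\ge0$. A blank is written $*$, and $D(y)$ is the set of non-blank variables of $y$. Let $S$ be a set of $p\ge2$ prototypes in $A_1\times\dots\times A_n$. The dissimilarity between an entry $y$ and $s\in S$ is

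$$d(y,s)=\Big(\frac1{|D(y)|}\sum_{j\in D(y)}\omega_j\,\mathbf 1[y_j\ne s_j]\Big)^{1/2},\tag{1}$$

or $+\infty$ if $D(y)$ is empty. For binary variables this is formula (3) of [5], and the range-based weights used there are all equal.

The normalization in (1) is common to all prototypes. Hence the nearest prototype $N(y)$ minimizes

$$\Delta(y,s)=b_s+\sum_{j\in D(y)}\omega_j\,\mathbf 1[y_j\ne s_j]\tag{2}$$

with $b_s=0$. The *offsets* $b_s$ are zero unless otherwise stated. Ties are broken by a fixed order $\prec$ on $S$, and the rule $\varphi_S$ assigns to $y$ the class of $N(y)$.

For two prototypes $s,t$, put

$$\ell_{st}(y)=\Delta(y,t)-\Delta(y,s)=b_t-b_s+\sum_{j=1}^n\omega_j\big(\mathbf 1[y_j=s_j]-\mathbf 1[y_j=t_j]\big).\tag{3}$$

We say that $s$ *beats* $t$ at $y$ if $\ell_{st}(y)>0$, or if $\ell_{st}(y)=0$ and $s\prec t$. Thus $N(y)$ is the prototype which beats all the others.

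### 2.2 Measure of degradation

The entry $X$ to be classified has independent coordinates. The law $\pi_j$ of $X_j$ satisfies $\pi_j(a)\ge\kappa>0$ for all $a\in A_j$, so that $\kappa\le1/2$.

A random set $B$, independent of $X$, contains each variable independently with probability $\vartheta\in(0,1/2]$. We write $X^B$ for the entry obtained by blanking the variables in $B$. We measure degradation by $P(N(X^B)\ne N(X))$. This bounds the probability that the predicted class changes, for any number of classes and any labelling of $S$.

Throughout, $\log$ and the Shannon entropy $H$ are taken in base 2.

### 2.3 Dependence on the number of prototypes

**Proposition 1** *The following hold for every $n$ and every set of $p$ prototypes.*

*(a) For arbitrary weights, if $B'$ is an independent copy of $B$, then*
$$P\big(N(X^B)\ne N(X^{B'})\big)\le 182\,\kappa^{-4}\sqrt\vartheta\,\log p.$$

*(b) If the weights are equal, or if every $\pi_j$ is uniform, then*
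$$P\big(N(X^B)\ne N(X)\big)\le 500\,\kappa^{-4}\sqrt\vartheta\,\log p.$$

*(c) If the weights are equal and $X$ is uniform on $\{0,1\}^n$, then*
$$P\big(N(X^B)\ne N(X)\big)\le 5\sqrt\vartheta\,\log p.$$

Parts (a) and (b) are proved in Section 3, and part (c) in the Appendix. For classification purposes, independence is only needed within each class.

**Corollary 2** *Suppose that the weights are equal, that the misclassification costs lie in $[0,r]$, and that the assumptions of Section 2.2 hold conditionally on the class of the entry. Then the blanks change the expected misclassification cost of any rule with $p$ prototypes by at most $500\,r\kappa^{-4}\sqrt\vartheta\log p$.*

**Proof.** Condition on the class and apply Proposition 1(b). □

The argument covers the worst-case treatment of ties in [5], since the order used there among equidistant prototypes depends only on the class of the entry. As $S$ is arbitrary, it may be the output of any exact or heuristic selection method applied to an independent sample of complete objects.

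## 3 Upper bounds

### 3.1 General weights

The following experiment covers both blanks and redrawn values. Let $0<\alpha\le1/2$. For each $j$, let $\sigma_j$ be a law on $A_j\cup\{*\}$ such that

$$\sigma_j(a)\ge\pi_j(a)/2\qquad\forall a\in A_j.\tag{4}$$

A set $M$ of *marked* variables and two entries $Y,Y'$ are generated as follows, independently for each $j$:

- with probability $1-\alpha$, $j\notin M$, and $Y_j=Y'_j$ is drawn from $\pi_j$;
- with probability $\alpha$, $j\in M$, and $Y_j,Y'_j$ are drawn independently from $\sigma_j$.

**Proposition 3** *For arbitrary weights and offsets,*

$$P\big(N(Y)\ne N(Y')\big)\le 64\,\kappa^{-4}\sqrt\alpha\;H\big(N(Y)\big).\tag{5}$$

**Proof.** The proof is given in the Appendix. □

We use (5) together with $H(N(Y))\le\log p$. In parts (a) and (b) of Proposition 1 we may assume $\vartheta\le1/4$, since otherwise the bounds exceed 1.

**Proof of Proposition 1(a).** Take $\alpha=2\vartheta$, and let $\sigma_j$ be the average of $\pi_j$ and the point mass at $*$. Generate $M$, independently of $X$. Put each marked variable in $B$ only, in $B'$ only, in both, or in neither, with probabilities
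$$\frac{1-\vartheta}2,\quad\frac{1-\vartheta}2,\quad\frac\vartheta2,\quad\frac\vartheta2 .$$
Unmarked variables are put in neither. Then $B$ and $B'$ are independent and have the required law.

Given $M$ and the unmarked coordinates of $X$, each of $X^B$ and $X^{B'}$ has independent marked coordinates with laws $\sigma_j$. Let $Y'$ be a conditionally independent entry with this same conditional law. Both $(X^B,Y')$ and $(X^{B'},Y')$ are distributed as the pair in Proposition 3. Hence the probability to be bounded is at most $2\cdot64\,\kappa^{-4}\sqrt{2\vartheta}\log p$. □

### 3.2 Equal weights or uniform variables

To compare an incomplete entry with the complete one we use a simple observation. If $V,V'$ are independent with the same law, and $P(V=t)\le1-\delta$ for all $t\ne s$, then

$$P(V\ne V')\ge\sum_{t\ne s}P(V=t)\big(1-P(V=t)\big)\ge\delta\,P(V\ne s).\tag{6}$$

**Proof of Proposition 1(b).** Suppose first that the weights are equal, say to 1. Fix a complete entry $x$, let $s=N(x)$, and let $t\ne s$. Let $n_+$ and $n_-$ count the variables with $x_j=s_j\ne t_j$ and with $x_j=t_j\ne s_j$, respectively. Then $n_+\ge n_-$.

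Pair each variable of the second kind with a different one of the first kind. The contribution of the paired variables to $\ell_{st}(x^B)$ is symmetric about 0, so it is non-negative with probability at least $1/2$. If $n_+=n_-$, then $s\prec t$, and on this event $s$ beats $t$. If $n_+>n_-$, it suffices that, in addition, some unpaired variable of the first kind is not blanked.

In both cases $s$ beats $t$ at $x^B$ with probability at least $(1-\vartheta)/2\ge3/8$. By (6),
$$P\big(N(x^B)\ne N(x)\big)\le\tfrac83\,P\big(N(x^B)\ne N(x^{B'})\big).$$
Averaging over $x$ and using part (a) gives the bound.

Suppose now that every $\pi_j$ is uniform. Condition on $B$ and $X^B$, and let $s=N(X^B)$. By (3), $\ell_{st}(X)-\ell_{st}(X^B)$ is symmetric about 0. Therefore

$$P\big(N(X)=t\mid B,X^B\big)\le\tfrac12\qquad\forall t\ne N(X^B).\tag{7}$$

Apply (6) conditionally, and then Proposition 3 with $\alpha=\vartheta$, $\sigma_j=\pi_j$, $M=B$ and $Y=X$. The resulting bound is $128\,\kappa^{-4}\sqrt\vartheta\log p$. □

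### 3.3 Zero–one programs with random costs

Thanks to the offsets, Proposition 3 has a version in which $\kappa$ does not appear. Let $F\subseteq\{0,1\}^n$ be non-empty, and let $b:F\to\mathbb R$ be any function. Denote by $z(\xi)$ the solution of
$$\min\Big\{b(z)+\sum_j\xi_jz_j:\ z\in F\Big\},$$
with ties broken by a fixed order.

**Corollary 4** *Let $\xi_1,\dots,\xi_n$ be independent real random variables with arbitrary laws. Let $\xi'$ be obtained by redrawing each of them independently with probability $\varepsilon\in(0,1/4]$. Then*
$$P\big(z(\xi)\ne z(\xi')\big)\le1500\sqrt\varepsilon\,H\big(z(\xi)\big)\le1500\sqrt\varepsilon\,\log|F|.$$

**Proof.** We use a standard reduction to random bits, cf. [4]. Draw two independent copies of each $\xi_j$, and sort them as $\eta_j^0\ge\eta_j^1$. Independently, generate $Y,Y'$ as in Section 3.1, with $\alpha=2\varepsilon$ and $\sigma_j=\pi_j$ uniform on $\{0,1\}$. Then $Y_j\ne Y'_j$ with probability $\varepsilon$, independently of $Y_j$. Hence $(\eta_j^{Y_j},\eta_j^{Y'_j})$ is distributed as $(\xi_j,\xi'_j)$.

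With $\omega_j=(\eta_j^0-\eta_j^1)/2$ we have, for $y_j,z_j\in\{0,1\}$,
$$\eta_j^{y_j}z_j=(\eta_j^0-\omega_j)z_j+\omega_j\mathbf 1[y_j\ne z_j]-\omega_jy_j .$$
The last term does not depend on $z$. So, given $\eta$, the program has the form (2) with $S=F$. Apply (5) with $\kappa=1/2$, average over $\eta$, and use that conditioning does not increase entropy. □

For $|F|=2$ this is, up to the constant, the theorem of Peres in the form given in [4].

**Remark 5** Finding a $p$-PNN rule is $\mathcal{NP}$-Hard, [5]. For two classes and uniform binary entries, its accuracy can nevertheless be nearly matched in quasi-polynomial time. By (5), flipping each bit with probability $\delta$ changes $\varphi_S$ with probability $O(\sqrt\delta\log p)$. The Fourier weight of $\varphi_S$ above degree $1/\delta$ is at most a constant times this probability, see [12, Section 3]. Hence $\varphi_S$ is within $L^2$ distance $\varepsilon$ of a polynomial of degree $k=O(\varepsilon^{-4}\log^2p)$.

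For any family of rules with this property, and arbitrary labels, the regression algorithm of [11] runs in time polynomial in $n^k$ and $1/\varepsilon$. It returns a classifier whose expected error is within $\varepsilon$ of the best in the family. That classifier need not be a prototype rule.

## 4 Lower bounds

### 4.1 Selected prototypes

Let $X$ be uniform on $\{0,1\}^n$ and let the weights be equal. Define $\Gamma(p,\vartheta)$ as the supremum of $P(\varphi_S(X^B)\ne\varphi_S(X))$ over all $n$ and all two-class rules with at most $p$ prototypes in $\{0,1\}^n$.

**Proposition 6** *For all $p\ge2$ and $0<\vartheta\le1/2$,*
$$\tfrac18\min\{1,\sqrt\vartheta\log p\}\le\Gamma(p,\vartheta)\le\min\{1,5\sqrt\vartheta\log p\}.$$

**Proof.** The upper bound is Proposition 1(c). For the lower bound, let $k=\lfloor\log p\rfloor\ge\frac12\log p$, and split the variables into $k$ blocks of odd size $m$. Take as prototypes the $2^k$ vectors which are constant on each block. The class of a prototype is the parity of its number of all-one blocks. The nearest prototype is then found by a majority vote in each block.

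As $m\to\infty$, the standardized vote margins of a block with and without blanks converge to a normal pair with correlation $\sqrt{1-\vartheta}$. So ties have vanishing probability, and the two votes differ with limiting probability
$$q=\frac{\arccos\sqrt{1-\vartheta}}{\pi}=\frac{\arcsin\sqrt\vartheta}{\pi}\ge\frac{\sqrt\vartheta}{\pi}.$$
The blocks are independent. Hence the class changes with limiting probability
$$\frac{1-(1-2q)^k}2\ge\frac{1-e^{-\sqrt\vartheta\log p/\pi}}2\ge\frac{1-e^{-1/\pi}}2\min\{1,\sqrt\vartheta\log p\},$$
and the last constant exceeds $1/8$. □

If the true class of $x$ is $\varphi_S(x)$, this rule makes no error on complete entries. The lower bound is then an actual increase in the error of an optimal rule.

### 4.2 Constructed prototypes

We now allow prototypes in $[0,1]^n$, as centroids would be. The indicator in (1) is replaced by $(y_j-s_j)^2$, as in [5]. The entries are still uniform on $\{0,1\}^n$, and the weights equal. We use collinear prototypes, as is done in [9] for symmetric functions.

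**Proposition 7** *For all $p\ge2$ and $0<\vartheta\le1/2$, there exist $n$ and a two-class rule with at most $p$ prototypes in $[0,1]^n$ such that*
$$P\big(\varphi_S(X^B)\ne\varphi_S(X)\big)\ge\tfrac1{400}\min\{1,p\sqrt\vartheta\}.$$

**Proof.** Put $\tau=\sqrt{\vartheta/(1-\vartheta)}\le1$ and $k=\min\{p-1,\lceil1/\tau\rceil\}$. Then
$$1/k\ge\tau/2,\qquad k\tau\ge\tfrac12\min\{1,p\sqrt\vartheta\}.$$
For $i=0,\dots,k$, let prototype $i$ have all its coordinates equal to $\frac12+\frac{i}{2k\sqrt n}$, and let its class be the parity of $i$.

Let $\bar y$ be the mean of the available coordinates of $y$, and put $G(y)=2\sqrt n(\bar y-\frac12)$. The nearest prototype is the one for which $i/k$ is closest to $G(y)$. As $n\to\infty$, the pair $(G(X),G(X^B))$ converges in law to $(g,g+\tau g')$, where $g,g'$ are independent standard normal variables.

For $i=0,\dots,k-1$, let $\beta_i=(i+\frac12)/k$ and consider the event
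$$\beta_i-\tau/4<g<\beta_i,\qquad 1/4<g'<1/2 .$$
On it, $g$ is assigned to prototype $i$ and $g+\tau g'$ to prototype $i+1$. These $k$ events are disjoint, and their intervals for $g$ lie in $[0,1]$, where the normal density exceeds $0.24$. Moreover $P(1/4<g'<1/2)>0.09$. Their total probability is thus larger than $k\tau/200$, and the result follows for $n$ large. □

After rescaling $G$, the same proof applies to entries uniform on $[0,1]^n$. Hence no logarithmic bound holds for continuous variables.

### 4.3 The hypotheses

**Remark 8** In each of the following examples $p=2$, the rate $\vartheta$ is arbitrarily small, and yet the degradation stays above an absolute constant as $n\to\infty$.

- *Dependent variables.* Let $X$ be uniform among the binary vectors with $n/2$ ones, and take the two constant prototypes, with equal weights. They are tied at $X$. By symmetry, each wins at $X^B$ with probability tending to $1/2$.

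- *Blanks in the prototypes.* Let $X$ be uniform, take $00\cdots0$ and $10\cdots0$ with equal weights, and blank their coordinates independently too. Each dissimilarity is computed on the variables common to the entry and the prototype. The difference of the squared dissimilarities, multiplied by $\sqrt n$, converges to a non-degenerate centered normal variable independent of $X_1$. So the decision changes with probability tending to $1/2$.

- *Unequal weights together with non-uniform variables.* Take binary variables $X_0,\dots,X_n$ with $P(X_j=1)=3/4$, and the two constant prototypes. Let $\omega_0=(1-\vartheta/2)n/2$ and $\omega_1=\dots=\omega_n=1$. Suppose that $X_0=0$ and $0\notin B$, which has probability $(1-\vartheta)/4$. By the law of large numbers, the lead of the all-one prototype is about $\vartheta n/4$ at $X$ and about $-\vartheta n/4$ at $X^B$. Thus the additional hypothesis in Proposition 1(b) cannot simply be dropped.

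## 5 Conclusion and further research

For independent qualitative variables, the worst-case effect of blanks in the entry has order $\min\{1,\sqrt\vartheta\log p\}$. Doubling the number of selected prototypes adds only $O(\sqrt\vartheta)$ to the bound, whereas for constructed prototypes the effect can grow linearly in $p$. This is an argument for selecting prototypes when incomplete queries are expected.

The results do not account for the tables in [5], where the variables are continuous and the training data also contain blanks. Moreover, the constants in Proposition 1(a) and (b) are too large for numerical use. We do not know the right dependence on $\kappa$, nor whether any is needed in Proposition 3 when $\sigma_j=\pi_j$.

Numerical variables with a few levels, compared by squared differences, also remain open, already for three levels. Our proof uses the fact that giving a variable the value it has in the nearest prototype never dislodges that prototype, and this fails for such variables.

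## Appendix

Proposition 3 rests on four lemmas, in which weights and offsets are arbitrary. Lemma 9 attaches a short vector to each prototype, so that the normalized weights separating any two prototypes are dominated by the sum of their vectors. Lemma 12 bounds the probability of a change of winner by a weighted count of pivotal variables. Lemmas 10 and 11 bound such counts by entropy.

The first lemma combines the halving argument of on-line learning, [14], with a random ordering of the variables. Exponential clocks are used to analyze random coordinate cuts, for a different purpose, in [8]. For a set $M$ of variables, put
$$\rho_M(s,t)=\Big(\sum_{j\in M:\,s_j\ne t_j}\omega_j^2\Big)^{1/2}.$$

**Lemma 9** *Let $\mu$ be a probability on $S$ and $M$ a set of variables. There exist numbers $v_j^M(s)\ge0$, for $j\in M$ and $s\in S$, such that, for all $s,t$ in the support of $\mu$,*

$$\sum_{j\in M}v_j^M(s)^2\le\log\frac1{\mu(s)},\tag{8}$$

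$$v_j^M(s)+v_j^M(t)\ge\frac{\omega_j}{\rho_M(s,t)}\qquad\text{if } j\in M,\ s_j\ne t_j,\ \omega_j>0.\tag{9}$$

**Proof.** Give each $j\in M$ with $\omega_j>0$ an independent exponential clock of rate $\omega_j^2$, and inspect these variables in the order in which their clocks ring. Let $V_j(s)$ be the set of prototypes which agree with $s$ on all variables inspected before $j$. Say that $s$ *pays* at $j$ if
$$\mu\{t\in V_j(s):t_j=s_j\}\le\tfrac12\,\mu(V_j(s)).$$
Let $v_j^M(s)^2$ be the probability that $s$ pays at $j$, taken as 0 if $\omega_j=0$.

The mass of the prototypes which agree with $s$ so far starts at 1, never increases, and never falls below $\mu(s)$. It is at least halved at each payment. So $s$ pays at most $\log(1/\mu(s))$ times, which gives (8).

With probability $\omega_j^2/\rho_M(s,t)^2$, variable $j$ is the first inspected variable on which $s$ and $t$ differ. In that case $V_j(s)=V_j(t)$. The subsets of this set with values $s_j$ and $t_j$ are disjoint, so at least one of $s,t$ pays at $j$. Hence $v_j^M(s)^2+v_j^M(t)^2\ge\omega_j^2/\rho_M(s,t)^2$, which implies (9). □

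Write $y^{j\to a}$ for the entry $y$ with its $j$-th coordinate replaced by $a$, and put
$$L_j(y)=\{N(y^{j\to a}):a\in A_j\}.$$
Variable $j$ is *pivotal* at $y$ if $|L_j(y)|\ge2$. We denote the indicator of this by $I_j(y)$. Neither $L_j(y)$ nor $I_j(y)$ depends on $y_j$.

The next lemma plays the role of the identity between influences and correlations for monotone Boolean functions, cf. [12].

**Lemma 10** *Fix $y$ and $j$. Then $N(y^{j\to*})\in L_j(y)$. Moreover, let $a$ be drawn from $\pi_j$, and put*
$$U=N(y^{j\to a}),\qquad Z=\mathbf 1[a=U_j]-\pi_j(U_j).$$
*Then*

$$E\big[Z\,\mathbf 1[U=s]\big]=\pi_j(s_j)\,P(U\ne s)\ge\kappa^2I_j(y)\qquad\forall s\in L_j(y),\tag{10}$$

$$E[Z]\ge\kappa\,I_j(y).\tag{11}$$

**Proof.** For every $t$, the $j$-th term in (3) is largest when $y_j=s_j$. Hence, if $s$ wins for some value of the $j$-th coordinate, blank or not, it also wins for the value $s_j$. This proves the first claim.

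It also shows that $P(U=s,\,a=s_j)=\pi_j(s_j)$ for $s\in L_j(y)$, which gives the equality in (10). Each member of $L_j(y)$ wins with probability at least $\kappa$, which gives the inequality. Summing the equality over $s$ yields $E[Z]\ge\kappa(|L_j(y)|-1)$, and (11) follows. □

The following is the entropy form of the level-one inequality, as in [10].

**Lemma 11** *Let $X_j$, $j\in J$, be independent with laws $\pi_j$. Let $W$ be a random variable on the same space, with finitely many values. For any functions $a_j(W)\in A_j$ and $f_j(W)\in\mathbb R$,*
$$E\sum_{j\in J}f_j(W)\big(\mathbf 1[X_j=a_j(W)]-\pi_j(a_j(W))\big)\le\Big(\frac{\ln2}2\,H(W)\;E\sum_{j\in J}f_j(W)^2\Big)^{1/2}.$$

**Proof.** Let $\delta_j(W)$ be the total variation distance between $\pi_j$ and the law of $X_j$ given $W$. The left-hand side is at most $E\sum_j|f_j(W)|\,\delta_j(W)$. By Pinsker's inequality,
$$E\,\delta_j(W)^2\le\frac{\ln2}2\big(H(X_j)-H(X_j\mid W)\big).$$
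By independence and subadditivity, these entropy differences sum to at most $H(X_J)-H(X_J\mid W)\le H(W)$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 12** *Fix $M$ and the coordinates of $Y$ outside $M$. Let those in $M$ be independent, with laws $\sigma_j$ satisfying (4). If $\rho=\rho_M(s,t)>0$ and $E\,\ell_{st}(Y)\le0$, then*
$$P\big(N(Y)=s\big)\le\frac8\kappa\sum_{j\in M:\,s_j\ne t_j}\frac{\omega_j}{\rho}\,E\big[\mathbf 1[N(Y)=s]\,I_j(Y)\big].$$

**Proof.** Write $\ell=\ell_{st}$, $f=\mathbf 1[N(Y)=s]$ and $h=\max\{0,-\ell(Y)\}$. Let $J=\{j\in M:s_j\ne t_j\}$. Since $fh=0$,

$$E[f]\,E[h]=-\operatorname{Cov}(f,h).\tag{12}$$

We first bound $E[h]$ from below. Let $Y'$ be an independent copy of $Y$. As $E\,\ell(Y)\le0$,
$$E[h]\ge\tfrac12E|\ell(Y)-E\,\ell(Y)|\ge\tfrac14E|\ell(Y)-\ell(Y')|.$$
By (3), $\ell(Y)-\ell(Y')=\sum_{j\in J}\omega_j\gamma_j$, where the $\gamma_j$ are independent and symmetric. Both $q=\sigma_j(s_j)$ and $q'=\sigma_j(t_j)$ lie in $[\kappa/2,1-\kappa/2]$, so
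$$E|\gamma_j|=2q(1-q)+2q'(1-q')\ge3\kappa/2 .$$

Represent $\gamma_j$ as $\epsilon_j|\gamma_j|$, with independent uniform signs $\epsilon_j$. Khintchine's inequality, [17], states that $E|\sum_jc_j\epsilon_j|\ge(\frac12\sum_jc_j^2)^{1/2}$ for all real $c_j$. Together with Jensen's inequality, it gives

$$E[h]\ge\frac14E\Big|\sum_{j\in J}\epsilon_j\,\omega_jE|\gamma_j|\Big|\ge\frac14\cdot\frac{3\kappa\rho}{2\sqrt2}\ge\frac{\kappa\rho}4.\tag{13}$$

To bound the covariance, reveal the coordinates in $M$ one at a time. Let $f_j$ and $h_j$ be the resulting martingale differences of $f$ and $h$, so that $\operatorname{Cov}(f,h)=\sum_jE[f_jh_j]$. For $j\notin J$ we have $h_j=0$. For $j\in J$, given the earlier coordinates, $f_j$ has mean zero and $h_j$ ranges in an interval of length at most $2\omega_j$. Subtracting the midpoint of this interval from $h_j$ shows that $|E[f_jh_j]|\le\omega_jE|f_j|$.

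Let $E_j$ denote averaging over $Y_j$ alone. By independence, $f_j$ is a conditional expectation of $f-E_jf$. Hence
$$E|f_j|\le E|f-E_jf|=2E[f(1-E_jf)]\le2E[f\,I_j(Y)].$$
The last step holds because $f=1$ and $I_j(Y)=0$ imply $E_jf=1$, the blank value being covered by Lemma 10. Therefore
$$|\operatorname{Cov}(f,h)|\le2\sum_{j\in J}\omega_jE[f\,I_j(Y)].$$
Combining this with (12) and (13) gives the result. □

**Proposition 3** *For arbitrary weights and offsets,* $P(N(Y)\ne N(Y'))\le64\,\kappa^{-4}\sqrt\alpha\,H(N(Y))$.

**Proof.** Put $U=N(Y)$, $U'=N(Y')$, $I_j=I_j(Y)$, $I'_j=I_j(Y')$ and $H=H(U)$. Let $\mu$ be the unconditional law of $U$, which is also that of $U'$. For every set $M$, take the numbers $v_j^M(s)$ given by Lemma 9 for this $\mu$. Following the approach of [6], we begin with an isoperimetric estimate on a random restriction.

1. *Reduction to pivotal variables.* Condition on $M$ and on the unmarked coordinates. Then $U$ and $U'$ are independent, with a common law $(q_s)$. If $s\ne t$ and $q_sq_t>0$, then $\rho_M(s,t)>0$, since otherwise $\ell_{st}$ would be constant and one of the two could never win. Since $\ell_{ts}=-\ell_{st}$, at least one of these two functions has non-positive conditional mean. Hence
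$$\sum_{s\ne t}q_sq_t\le2\sum_{s\ne t:\ E\ell_{st}\le0}q_sq_t .$$
Bound $q_s$ by Lemma 12, use (9), and remove the conditioning. This gives
$$P(U\ne U')\le\frac{16}\kappa\,E\sum_{j\in M}I_j\big(v_j^M(U)+v_j^M(U')\big).$$

   Let $\mathcal G_j$ be generated by $M\setminus\{j\}$ and by the coordinates of $Y$ and $Y'$ other than the $j$-th. Define
$$u_j(s)=v_j^{M\cup\{j\}}(s),\qquad m_j=\max_{s\in L_j(Y)}u_j(s),\qquad m'_j=\max_{s\in L_j(Y')}u_j(s).$$
These quantities, as well as $I_j$ and $I'_j$, are $\mathcal G_j$-measurable, whereas the event $j\in M$ is independent of $\mathcal G_j$. By Lemma 10, $U\in L_j(Y)$ and $U'\in L_j(Y')$. Therefore
$$P(U\ne U')\le\frac{16\alpha}\kappa(Q+Q'),\qquad Q=\sum_jE[I_jm_j],\quad Q'=\sum_jE[I_jm'_j].\tag{14}$$
By symmetry, we also have $Q=\sum_jE[I'_jm'_j]$.

2. *Passage to the unmarked variables.* Put $Z_j=\mathbf 1[Y_j=U_j]-\pi_j(U_j)$. Condition on $\mathcal G_j$ and on $j\notin M$, so that $Y_j=Y'_j$ has law $\pi_j$. By (10),
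$$E[u_j(U)Z_j\mid\mathcal G_j,\,j\notin M]\ge\kappa^2I_jm_j .\tag{15}$$
We claim that also
$$E[u_j(U')Z_j\mid\mathcal G_j,\,j\notin M]\ge\kappa I_jm'_j-I'_jm'_j .\tag{16}$$
If $I'_j=0$, then $u_j(U')$ is the constant $m'_j$, and (16) follows from (11). If $I'_j=1$, it follows from $Z_j\ge-(1-\kappa)$ and $0\le u_j(U')\le m'_j$.

   For $V\in\{U,U'\}$, define
$$T(V)=\frac1{1-\alpha}\,E\sum_{j\notin M}u_j(V)Z_j .$$
Taking expectations in (15) and (16), and summing over $j$, we obtain
$$\kappa^2Q\le T(U),\qquad\kappa Q'\le T(U')+Q.\tag{17}$$

3. *The entropy bound.* By (4),
$$E[u_j(V)^2\mid\mathcal G_j,\,j\notin M]\le2\,E[u_j(V)^2\mid\mathcal G_j,\,j\in M].$$
Hence, by (8),
$$E\sum_{j\notin M}u_j(V)^2\le\frac{2(1-\alpha)}\alpha\,E\sum_{j\in M}v_j^M(V)^2\le\frac{2(1-\alpha)}\alpha\,H .$$
Given $M$, apply Lemma 11 to the unmarked coordinates of $Y$, with $W=(U,U')$, $a_j(W)=U_j$ and $f_j(W)=u_j(V)$. Then average over $M$, using the Cauchy–Schwarz inequality and $H(U,U'\mid M)\le2H$. Since $\alpha\le1/2$, we get
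$$T(V)\le\frac1{1-\alpha}\Big(H\ln2\cdot\frac{2(1-\alpha)}\alpha H\Big)^{1/2}\le\frac{2H}{\sqrt\alpha}.$$

Finally, by (17) and $\kappa\le1/2$,
$$Q+Q'\le\big(\kappa^{-1}+\kappa^{-2}+\kappa^{-3}\big)\frac{2H}{\sqrt\alpha}\le\frac{4H}{\kappa^3\sqrt\alpha}.$$
Substitution in (14) yields (5). □

**Proof of Proposition 1(c).** Take all weights equal to 1, and let $U=N(X)$. Let $v_j(s)$ be given by Lemma 9, with $M=\{1,\dots,n\}$ and $\mu$ the law of $U$. Write $k(x)=\sum_jI_j(x)$ for the number of pivotal variables at $x$.

Let $j$ be pivotal at $x$, let $s=N(x)$, and let $t$ be the winner after $x_j$ is flipped. The flip must decrease $\ell_{st}$, so $x_j=s_j\ne t_j$. Flipping any other variable $i$ with $x_i=s_i\ne t_i$ has the same effect on $\ell_{st}$, so all such variables are pivotal. Since $\ell_{st}(x)\ge0$, they make up at least half of the variables on which $s$ and $t$ differ. By (9),
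$$v_j(s)+v_j(t)\ge\big(2k(x)\big)^{-1/2}.$$

Sum this over the pivotal variables and take expectations. Flipping $X_j$ preserves both the law of $X$ and $I_j(X)$, so
$$E\sqrt{k(X)/2}\le2\sum_jE[I_j(X)\,v_j(U)]=4\sum_jE\big[v_j(U)\big(\mathbf 1[X_j=U_j]-\tfrac12\big)\big],$$
where the equality comes from (10). By Lemma 11 and (8),

$$E\sqrt{k(X)}\le4\sqrt{\ln2}\;H(U).\tag{18}$$

We now use Talagrand's inequality, [18]. Let $K$ be a subset of a discrete cube, with uniform measure $q$. For $x\in K$, let $h_K(x)$ be the number of neighbors of $x$ outside $K$, and set $h_K=0$ elsewhere. Then $E\sqrt{h_K}\ge\sqrt2\,q(1-q)$.

Given $B$ and $X^B$, apply this in the cube $\{0,1\}^B$ to the set on which $t$ wins, for each $t\ne N(X^B)$. By (7), each of these sets has $q\le1/2$. Summing over $t$, and using Jensen's inequality in $B$ and then (18), we obtain
$$P\big(N(X)\ne N(X^B)\big)\le\sqrt2\,E\Big(\sum_{j\in B}I_j(X)\Big)^{1/2}\le\sqrt{2\vartheta}\,E\sqrt{k(X)}\le4\sqrt{2\ln2}\,\sqrt\vartheta\,\log p .$$
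Since $4\sqrt{2\ln2}<5$, the result follows. □
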